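\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Low rank approximations of Prony systems]{On the geometry and topology of low rank approximations of Prony systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Sigma_{d,l,p}$ be the set of real spike train signals
$$F(x)=\sum_{i=1}^d a_i\delta(x-x_i)$$
whose moments $m_0,\ldots,m_p$ are also those of a real signal with at most $l<d$ nodes. Goldman and Yomdin asked for a description of this set, and studied the case $l=1$, $p=2$. For every triple $(d,l,p)$ we find its dimension and its connected components, and we decide which sign patterns of the amplitudes it meets and which it contains. For $p\ge 2l-1$ we also give a smooth stratification and determine the homotopy type, which is that of an explicit finite cube complex. Finally, if the nodes are $\eta$-separated and the amplitudes change sign $s$ times, we bound the error of approximation by $l$ nodes from below by a multiple of $\eta^{\min(2l+s,\,d+l-1)}$. This exponent is sharp for every sign pattern.
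\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

The subject of this paper is the real \emph{Prony system}
\begin{equation}\label{eq.prony}
\sum_{i=1}^d a_ix_i^j=m_j,\qquad j=0,1,\ldots,p.
\end{equation}
Its left hand sides are the moments $m_j(F)$ of the signal $F=\sum_i a_i\delta(x-x_i)$, which has amplitudes $a=(a_1,\ldots,a_d)$ and nodes $x=(x_1,\ldots,x_d)$. In Signal Processing the number of nodes is often unknown. One therefore wants to know when the same data can be explained, exactly or approximately, by fewer nodes.

\smallskip

We keep the notation of Goldman and Yomdin \cite{GY}. Thus $\cP_d^x$ is the space of node vectors $x_1<\ldots<x_d$, and $\cP_d$ is the space of signals $F=(a,x)$ with $x\in\cP_d^x$ and all $a_i\ne0$. All amplitudes and nodes are real. We say that $\tilde F$ \emph{fits $F$ to order $p$} if $m_j(\tilde F)=m_j(F)$ for $0\le j\le p$. The first question raised in \cite{GY} can be put as follows.

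\begin{problem}\label{prob}
For $d>l>0$ and $p\ge0$, what is the geometry of the set $\Sigma_{d,l,p}$ of those $F\in\cP_d$ which are fitted to order $p$ by a signal with at most $l$ nodes?
\end{problem}

The main result of \cite{GY} on this problem concerns the triples $(d,1,2)$. For other triples it is observed there that $\Sigma_{d,l,p}$ is semi-algebraic, and the codimension $p-2l+1$ is predicted by a parameter count.

\smallskip

Algebraic tests for the solvability of a single system \eqref{eq.prony} go back to Prony and Sylvester, and the use of sign changes as an obstruction to real solutions also goes back to Sylvester (see \cite{BY,Rez}). The set of solutions for fixed moments was studied in \cite{GSY}. The closest topological results known to us are those of Manthey, Helmke and Hinrichsen \cite{MHH} on real Hankel matrices of fixed rank, where complex and multiple nodes are allowed, and those of Machacek \cite{Mac} on vectors with boundedly many sign changes. We know of no earlier description of the components or the homotopy type of $\Sigma_{d,l,p}$.

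\smallskip

The space $\cP_d$ has $2^d$ components, one for each sign pattern $\e$ of the amplitudes. Let $s$ be the number of sign changes of $\e$, and let $\Sigma^\e_{d,l,p}$ be the corresponding part of $\Sigma_{d,l,p}$. In Section \ref{sec.exact} we show that this part is nonempty exactly when $p<\min(2l+s,d+l-1)$, that it contains all signals with the pattern $\e$ exactly when $p<\max(l,2l-s)$, and that it is connected and of full dimension when $p\le2l-2$. For $p\ge 2l-1$ we stratify it and confirm the predicted codimension at every point. These are Theorems \ref{thm.signs} and \ref{thm.strata}. One statement of \cite{GY} has to be corrected, as explained in Remark 1.

\smallskip

The main results are Theorems \ref{thm.model} and \ref{thm.components} of Section \ref{sec.top}. They cover the whole range $p\ge2l-1$. The first identifies the homotopy type of $\Sigma^\e_{d,l,p}$ with that of an explicit cube complex. The second shows that all the lower strata of $\Sigma^\e_{d,l,p}$ lie in one component and that every other component is contractible, and it counts the components.

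\smallskip

Section \ref{sec.lower} deals with the second question of \cite{GY}, the error in the moments. For $\eta$-separated nodes the lower bound of \cite{GY} has order $\eta^{d(d-1)}$. Liu and Zhang \cite{LZ} improved the exponent to $2d-2$, and an identity of Liu and Ammari \cite[Theorem 2.1]{LA} leads to the exponent $d+l-1$ for Fourier data. We show that the exact exponent for a given sign pattern is $\min(2l+s,d+l-1)$.

\section{Exact moment fitting}\label{sec.exact}

We start by reducing Problem \ref{prob} to a count of sign changes. For a polynomial $P(z)$ put $\ip FP=\sum_ia_iP(x_i)$. Let $S(v)$ be the number of sign changes of a vector $v$, zero entries being omitted. We write $\e P(x)$ for the vector $(\e_iP(x_i))_{i=1}^d$, and we put
$$s=S(\e),\qquad q=p-l+1.$$
The indices $d,l,p$ are dropped when they are clear, and $\Sigma^\e(x)$ denotes the set of all $a$ with $(a,x)\in\Sigma^\e$. The set $\Sigma_{d,0,p}$ consists of the signals fitted by zero.

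\smallskip

Both of the next two lemmas are classical in substance (compare \cite{GSY,Rez}).

\begin{lemma}\label{lem.prony}
Let $y_1<\ldots<y_l$ and $Q=Q_y=\prod_j(z-y_j)$. Then $F$ is fitted to order $p$ by a signal with nodes among the $y_j$ if and only if
\begin{equation}\label{eq.lin}
\ip F{z^jQ}=0,\qquad 0\le j<q.
\end{equation}
\end{lemma}

\begin{proof}
The polynomials in \eqref{eq.lin} have degree at most $p$ and vanish at the $y_j$, so the condition is necessary. Conversely, choose amplitudes at the $y_j$ which reproduce $m_0,\ldots,m_{l-1}$. Division by $Q$ with remainder shows that they reproduce all moments up to $m_p$.
\end{proof}

\begin{lemma}\label{lem.sign}
Fix $x$, $\e$, an integer $q\ge0$ and a polynomial $Q\ne0$ of degree less than $d$. The system \eqref{eq.lin} has a solution $a$ with sign pattern $\e$ if and only if $S(\e Q(x))\ge q$. In this case the system has rank $q$, and the solution can be chosen with $\ip F{z^qQ}\neq0$. There is then also a solution $a^0$ with all $\e_ia^0_i\ge0$ and exactly $q+1$ nonzero entries.
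\end{lemma}

\begin{proof}
If $S(\e Q(x))<q$, there is a polynomial $T$ of degree less than $q$ such that $\e_iQ(x_i)T(x_i)>0$ whenever $Q(x_i)\ne0$. Then $\ip F{TQ}>0$ for every $a$ with pattern $\e$.

Otherwise take a set $I$ of $q+1$ indices on which $\e Q(x)$ alternates. Put
$$a_i^0=\pm\Big(Q(x_i)\prod_{j\in I\setminus \{i\}}(x_i-x_j)\Big)^{-1}\quad(i\in I),\qquad a_i^0=0\quad(i\notin I),$$
with the common sign chosen so that $\e_ia_i^0\ge0$. The sum $\sum a_i^0Q(x_i)T(x_i)$ is, up to sign, a divided difference of $T$ of order $q$. It vanishes for $\deg T<q$ and equals $\pm1$ for $T=z^q$. The system can be solved for any $q$ of the coordinates in $I$. Hence it has rank $q$, and it has a solution $a^1$ with $a_i^1=\e_i$ for $i\notin I$. Now take $a=a^0+ta^1$ with small $t>0$.
\end{proof}

\begin{theorem}\label{thm.signs}
For every sign pattern $\e$ and every $x\in\cP_d^x$ the following hold.
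\begin{enumerate}[label=(\Roman*)]
\item $\Sigma^\e(x)$ is nonempty if and only if $p<\min(2l+s,\,d+l-1)$. This is also true for $l=0$.
\item $\Sigma^\e(x)$ contains all vectors with pattern $\e$ if and only if $p<\max(l,\,2l-s)$.
\item If $p\le2l-2$, then $\Sigma^\e(x)$ and $\Sigma^\e$ are connected and have nonempty interior. In particular $\Sigma_{d,l,p}$ has exactly $2^d$ components.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p<l$ condition \eqref{eq.lin} is void and everything is clear. Let $p\ge l$.

\smallskip

(I) A linear factor adds at most one sign change. It adds exactly one if its root lies in a gap $(x_i,x_{i+1})$ where there was none, and it adds none if the root is outside $[x_1,x_d]$. Hence
\begin{equation}\label{eq.max}
\max_{y_1<\ldots<y_r}S(\e Q_y(x))=\min(s+r,\,d-1)\qquad(r\ge0).
\end{equation}
Take $r=l$ and apply the two lemmas.

\smallskip

(II) Suppose that $p<2l-s$, so that $m=l-s\ge q\ge1$. Given $a$, choose points $\tau_1,\ldots,\tau_s$, one in each gap where $\e$ changes sign, and put $T=\prod(z-\tau_j)$. The weights $a_iT(x_i)$ have a common sign. Since $m<d$, they have a unique monic orthogonal polynomial $U$ of degree $m$, and its roots are real and simple. The polynomial $Q=TU$ has degree $l$ and satisfies \eqref{eq.lin}. It remains to choose $\tau$ so that no $U(\tau_j)$ vanishes.

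Fix all the points except $\tau_j$, put $T_j=T/(z-\tau_j)$, and let
$$V=\{P:\ \deg P\le m+1,\ \ \ip F{z^iT_jP}=0\ \text{ for }0\le i<m\}.$$
This space does not depend on $\tau_j$ and has dimension at least $2$. Its elements vanishing at $\tau_j$ are the scalar multiples of $(z-\tau_j)U$, so $\dim V=2$. If $U(\tau_j)=0$, then a nonzero element of $V$ has a double root at $\tau_j$, and so $\tau_j$ is a root of the Wronskian of a basis of $V$. This happens for finitely many $\tau_j$. By Fubini's theorem almost every $\tau$ is suitable.

Now suppose that $p\ge l+r$, where $r=\max(0,l-s)$. By \eqref{eq.max} there are $r$ points $y$ with $S(\e Q_y(x))\ge l$. Apply Lemma \ref{lem.sign} with $l$ in place of $q$, and then Lemma \ref{lem.prony}. We get $F$ with pattern $\e$, and $F_0$ with at most $r$ nodes which fits $F$ to order $l+r-1$ but not to order $l+r$. If a signal $\tilde F$ with at most $l$ nodes fitted $F$ to order $p$, then $\tilde F-F_0$ would have at most $l+r$ nodes and $l+r$ vanishing initial moments. So $\tilde F=F_0$, a contradiction.

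\smallskip

(III) Here $1\le q\le l-1$. Let $O$ be the open orthant with pattern $\e$. Let $\Gamma$ be the set of points of its closure with $q$ or $q+1$ nonzero entries. The set $\Gamma$ is connected, because one can pass between any two supports by deleting and adding one index at a time.

View $a^0\in\Gamma$ as a signal on $l$ distinct nodes, some of them with zero amplitude. The map from these $l$ amplitudes and $l$ nodes to $(m_0,\ldots,m_p)$ is a submersion there. Indeed, a covector annihilating the image of its differential is a polynomial of degree at most $p$ which vanishes at the $l$ nodes, doubly at $q$ or more of them, and $l+q=p+1$. Consequently all $(a,x')$ near $(a^0,x)$ with $a\in O$ belong to $\Sigma^\e$. In particular the interiors are nonempty.

For a small ball $B$ about $a^0$, the convex set $B\cap O$ lies in one component of $\Sigma^\e(x)$. This component is a locally constant function of $a^0\in\Gamma$, so it is always the same. Now let $a\in\Sigma^\e(x)$, and take $y$ for which \eqref{eq.lin} holds. By Lemma \ref{lem.sign} the same system has a solution $a^0\in\Gamma$, and the segment $[a,a^0)$ lies in $\Sigma^\e(x)$. Hence $\Sigma^\e(x)$ is connected. Each fiber $\Sigma^\e(x)$ meets the interior of $\Sigma^\e$, so the component of $\Sigma^\e$ containing it is locally constant in $x$. As $\cP_d^x$ is connected, so is $\Sigma^\e$.
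\end{proof}

Let now $p\ge2l-1$. Then the fitting signal is unique, since the difference of two of them has at most $2l$ nodes and $2l$ vanishing initial moments. Let $\Sigma^{(r)}$, $0\le r\le l$, be the part of $\Sigma$ where the fitting signal has exactly $r$ nodes.

Put $H_r(F)=(m_{i+j}(F))_{0\le i,j<r}$. If $\det H_r(F)\neq0$, let $P_r$ be the unique monic polynomial of degree $r$ with $\ip F{z^jP_r}=0$ for $0\le j<r$. For $r=0$ we set $\det H_0=1$ and $P_0=1$. The first part of the next theorem is a form of the classical solvability test. The second part says that its equations are regular everywhere.

\begin{theorem}\label{thm.strata}
Let $2l-1\le p\le d+l-2$.
\begin{enumerate}[label=(\Roman*)]
\item $F\in\Sigma^{(r)}$ if and only if $\det H_r(F)\ne0$, the polynomial $P_r$ has $r$ distinct real roots, and
\begin{equation}\label{eq.strata}
\ip F{z^jP_r^2}=0,\qquad 0\le j\le p-2r.
\end{equation}
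\item Each nonempty $\Sigma^{(r)}$ is an analytic submanifold of codimension $p-2r+1$, and $\Sigma^{(l)}$ is open and dense in $\Sigma$. The same is true for fixed nodes $x$. Thus $\Sigma_{d,l,p}$ has codimension $p-2l+1$ at each of its points.
\end{enumerate}
\end{theorem}

\begin{proof}
A signal with amplitudes $b_j$ at $y_1,\ldots,y_r$ has $\det H_r=\prod b_j\prod_{i<j}(y_i-y_j)^2$. So by Lemma \ref{lem.prony}, $F\in\Sigma^{(r)}$ means that $\det H_r(F)\ne0$, that $P_r=Q_y$ for some $y_1<\ldots<y_r$, and that $\ip F{TP_r}=0$ for $\deg T\le p-r$. Dividing $T$ by $P_r$ turns the last condition into \eqref{eq.strata}. This proves (I).

The first two conditions in (I) are open. Differentiate \eqref{eq.strata} at a point of $\Sigma^{(r)}$ in a direction $\dot a$, keeping $x$ fixed. The result is
$$\sum_i\dot a_ix_i^jP_r(x_i)^2+2\ip F{z^j\dot P_rP_r},$$
and the second term is zero because $\deg(z^j\dot P_r)<p-r$. By Lemma \ref{lem.sign}, $P_r$ is nonzero at $p-r+2$ or more nodes. Hence the $p-2r+1$ differentials are independent, and the implicit function theorem applies.

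The set $\Sigma^{(l)}$ is given in $\Sigma$ by $\det H_l\ne0$, so it is open. If the fitting signal has $r<l$ nodes, choose $l-r$ of the $x_i$ which are not among them. Adding the same small masses at these points to both signals gives a nearby point of $\Sigma^{(l)}$.
\end{proof}

\noindent{\bf Remark 1.} For $l=1$ and $p=2$ the two strata are $\{m_0=m_1=m_2=0\}$ and $\{m_0\ne0,\ m_0m_2=m_1^2\}$. This is \cite[Theorem 2.1]{GY}. According to \cite[Theorem 2.2]{GY}, for fixed $x$ the second stratum lies in a union of two hyperplanes. That statement is not correct. For $x=(-1,0,1)$ we have
$$m_0m_2-m_1^2=a_1a_2+a_2a_3+4a_1a_3,$$
a nondegenerate indefinite quadratic form. The computation in \cite[Lemma 2.2]{GY} omits the cross term between the vector $u$ and the vector of ones.

\section{Homotopy type and components}\label{sec.top}

Throughout this section $2l-1\le p\le d+l-2$. For larger $p$ the set $\Sigma$ is empty by Theorem \ref{thm.signs}. Put
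$$k=d+l-p-2=d-1-q\ge0.$$
By a \emph{cube} we mean a set $\prod_{i=1}^d[\alpha_i,\beta_i]$ with $\alpha_i\in\Z$ and $\beta_i-\alpha_i\in\{0,1\}$.

\begin{definition}
A point $u\in\Z^d$ is admissible for $\e$ if
$$0\le u_1\le\ldots\le u_d\le l\qquad\text{and}\qquad S\big((-1)^{u_1}\e_1,\ldots,(-1)^{u_d}\e_d\big)\ge q.$$
The complex $K^\e$ is the union of the cubes all of whose vertices are admissible.
\end{definition}

One should think of $u_i$ as the number of nodes of the fitting signal to the left of $x_i$.

\begin{theorem}\label{thm.model}
The set $\Sigma^\e_{d,l,p}$ is homotopy equivalent to $K^\e$. For each $x\in\cP_d^x$ the inclusion of the fiber $\Sigma^\e(x)$ in $\Sigma^\e$ is a homotopy equivalence.
\end{theorem}

Near the lower strata the nodes of the fitting signal do not depend continuously on $F$, and they may collide or escape to infinity. We deal with this by compactifying the space of these nodes. The proof uses three known results.
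\begin{itemize}
\item The boundary of a metrizable topological manifold has a collar \cite{Br}.
\item A closed continuous surjection between separable absolute neighborhood retracts is a homotopy equivalence if its fibers have property $UV^\infty$, in particular if they are compact and contractible \cite{Hav}. Semi-algebraic sets are such retracts, being finite dimensional and locally contractible.
\item A triangulable space is homotopy equivalent to the nerve of a finite cover by open sets, or by subcomplexes, if all nonempty intersections of the cover are contractible \cite[Section 10]{Bj}.
\end{itemize}

\begin{proof}
Let $\Delta$ be the simplex $-1\le\tau_1\le\ldots\le\tau_l\le1$, and put
$$R_\tau(z)=\prod_{j=1}^l\big((1-\tau_j^2)z-\tau_j\big).$$
This is a nonzero polynomial of degree at most $l$. We identify the interior of $\Delta$ with $\cP_l^x$ by $y_j=\tau_j/(1-\tau_j^2)$. There $R_\tau$ is a positive multiple of $Q_y$. Define
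\begin{align*}
W&=\{(x,\tau)\in\cP_d^x\times\Delta:\ S(\e R_\tau(x))\ge q\},\\
E&=\{(F,\tau)\in\cP_d\times\Delta:\ F\text{ has pattern }\e,\ \ \ip F{z^jR_\tau}=0\text{ for }0\le j<q\}.
\end{align*}
Let $W^\circ$ and $E^\circ$ be their parts over the interior of $\Delta$.

The set $W$ is open in $\cP_d^x\times\Delta$. By Lemma \ref{lem.sign}, $E$ is an open subset of a vector bundle of rank $d-q$ over $W$, and its fibers are nonempty and convex. So $E$ is a topological manifold with boundary, and its interior is $E^\circ$. A partition of unity gives a section of $E^\circ\to W^\circ$. Contracting the fibers linearly onto this section shows that $E^\circ\to W^\circ$ is a homotopy equivalence.

\begin{lemma}\label{lem.proj}
The projection $\pi(F,\tau)=F$ is a homotopy equivalence from $E^\circ$ to $\Sigma^\e$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.prony}, $\pi(E^\circ)=\Sigma^\e$. Put $\hat E=E\cap\pi^{-1}(\Sigma^\e)$, so that $E^\circ\subset\hat E\subset E$. A collar gives a homotopy $h_t:E\to E$ with $h_0=\mathrm{id}$ and $h_t(E)\subset E^\circ$ for $t>0$. It preserves both $E^\circ$ and $\hat E$. Hence the inclusion $E^\circ\subset\hat E$ is a homotopy equivalence.

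The semi-algebraic set $\hat E$ is closed in $\Sigma^\e\times\Delta$, and $\Delta$ is compact. So $\pi:\hat E\to\Sigma^\e$ is a closed surjection. Let $F\in\Sigma^\e$ be fitted by $\tilde F$ with $r\le l$ nodes. Since $\deg(z^jR_\tau)\le p$ for $j<q$, the fiber over $F$ is given by $\ip{\tilde F}{z^jR_\tau}=0$, $0\le j<q$. As $q\ge l\ge r$, this says that $R_\tau$ vanishes at the nodes of $\tilde F$. Thus $r$ elements of the multiset $\tau$ are prescribed, and the other $l-r$ are arbitrary in $[-1,1]$. The fiber is therefore homeomorphic to a simplex of dimension $l-r$, and the theorem of \cite{Hav} applies.
\end{proof}

All of this remains valid with $x$ fixed, in which case $W^\circ$ is replaced by
$$W^\circ(x)=\{y\in\cP_l^x:\ S(\e Q_y(x))\ge q\}.$$
The increasing piecewise linear homeomorphisms of $\R$ which take $x$ to $x'$, are affine between the nodes and have slope $1$ outside them, identify $W^\circ$ with $\cP_d^x\times W^\circ(x)$. Since $\cP_d^x$ is convex, this proves the assertion about the fibers. It remains to compare $W^\circ(x)$ with $K^\e$.

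To $y\in\cP_l^x$ we assign the cube
$$C(y)=\prod_{i=1}^d\big[\,\#\{j:y_j<x_i\},\ \#\{j:y_j\le x_i\}\,\big].$$
Its vertices $u$ satisfy $0\le u_1\le\ldots\le u_d\le l$. The corresponding vectors $((-1)^{l-u_i}\e_i)$ are obtained from the sign vector of $\e Q_y(x)$ by replacing the zeros with signs in all possible ways. The least number of sign changes among them is $S(\e Q_y(x))$. Hence $y\in W^\circ(x)$ if and only if $C(y)\subset K^\e$.

For a cube $C=\prod[\alpha_i,\beta_i]$ of $K^\e$, put
$$U_C=\{y:\ C(y)\subset C\}=\{y\in\cP^x_l:\ y_{\alpha_i}<x_i<y_{\beta_i+1},\ i=1,\ldots,d\},$$
where $y_0=-\infty$ and $y_{l+1}=+\infty$. These sets are open and convex, and their union is $W^\circ(x)$. Every vertex of $K^\e$ is equal to $C(y)$ for some $y$. Therefore a family of the sets $U_C$ has a common point exactly when the corresponding cubes do. So this cover and the cover of $K^\e$ by its cubes have the same nerve, and the nerve theorem gives Theorem \ref{thm.model}.
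\end{proof}

The proof also identifies the components. If $F$ is fitted by a signal with nodes among $y_1<\ldots<y_l$, then the component of $F$ corresponds to the component of $K^\e$ which contains $C(y)$.

\smallskip

Call a component of $\Sigma_{d,l,p}$ \emph{principal} if it meets $\Sigma_{d,l-1,p}$, that is, the union of the lower strata. To count the other components we introduce power series in $w,t,v$:
\begin{gather*}
A=\frac1{(1-wt)(1-wv)},\qquad B_i=wvA+\frac{(1-t)^{1-i}}{1-t-wt}\quad(i=0,1,2),\\
\Phi=B_2+vA+\frac{w\,(B_1^2+vA^2)}{1-wB_0}.
\end{gather*}

\begin{theorem}\label{thm.components}
Let $2l-1\le p\le d+l-2$.
\begin{enumerate}[label=(\Roman*)]
\item The set $\Sigma^\e_{d,l,p}$ has exactly one principal component if $k\ge1$ and $s\ge p-2l+3$. Otherwise it has none.
\item Every non-principal component is a contractible analytic manifold.
\item The number of non-principal components of $\Sigma_{d,l,p}$ is twice the coefficient of $w^{d-1}t^lv^k$ in $\Phi$.
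\end{enumerate}
\end{theorem}

\begin{proof}
Put $u_0=0$, $u_{d+1}=l$ and $\nu_j=u_{j+1}-u_j$. We regard $\nu$ as a distribution of $l$ tokens among the gaps $0,\ldots,d$. The gaps $0$ and $d$ are \emph{outer}, and the others are \emph{inner}. An inner gap $j$ is \emph{marked} if $\e_j=\e_{j+1}$. An inner gap is \emph{bad} if it is marked and $\nu_j$ is even, or unmarked and $\nu_j$ is odd. Otherwise it is \emph{good}.

Let $c(\nu)$ be the number of bad gaps. This makes sense for any number of tokens, and adding a token changes it by at most one. The good gaps are the places where $(-1)^{u_i}\e_i$ changes sign. So the vertices of $K^\e$ are the distributions of $l$ tokens with $c\le k$. Two vertices are adjacent if they differ by moving one token to a neighboring gap.

Call a vertex \emph{loose} if the removal of some token leaves a distribution with $c\le k-1$.

\begin{lemma}\label{lem.loose}
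All loose vertices lie in one component of $K^\e$.
\end{lemma}

\begin{proof}
Let $\nu'$ be a distribution of $l-1$ tokens with $c(\nu')\le k-1$. An extra token can be placed in any gap and moved freely, so the resulting vertices lie in one component $[\nu']$. Let $\nu''$ be another such distribution. We have $[\nu']=[\nu'']$ in two cases.

(a) $\nu''$ is obtained from $\nu'$ by transferring one token to any other gap. Then suitable extra tokens turn both into the same vertex.

(b) $\nu''$ is obtained from $\nu'$ by moving two tokens from a gap $j$ to a neighboring gap $j'$. Put the extra token in $j$, and move the three tokens to $j'$ one at a time. At each step the parities are those of $\nu'$ with an extra token in $j$ or in $j'$. So $c\le k$ all along.

Using (b), carry pairs of tokens to gap $0$ until every inner gap has at most one token. Using (a), transfer to gap $0$ all tokens which are not in marked gaps. Using (a) again, fill the marked gaps from left to right with one token each, as long as there are tokens in gap $0$ or in marked gaps further to the right. None of these steps increases $c$, and the final distribution does not depend on $\nu'$.
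\end{proof}

By Lemmas \ref{lem.prony} and \ref{lem.sign}, a signal $F\in\Sigma^\e_{d,l-1,p}$ is fitted on $l-1$ points $y'$ with $S(\e Q_{y'}(x))\ge q+1$. Adding a point far to the left, we get $y$ such that the vertices of $C(y)$ are loose. Conversely, a loose vertex provides such a $y'$, and hence such an $F$. By Lemma \ref{lem.loose} there is at most one principal component, and it corresponds to the component containing the loose vertices. Theorem \ref{thm.signs}(I), applied with $l-1$, now gives (I). The other components are open subsets of $\Sigma^{(l)}$, so they are analytic manifolds.

\smallskip

We next list the components of $K^\e$ without loose vertices. Removing a token lowers $c$ by one if its gap is bad, keeps $c$ if its gap is outer, and raises $c$ by one if its gap is good. So a vertex is not loose exactly when all bad gaps are empty and
$$\text{either}\quad c=k,\qquad\text{or}\quad c=k-1\ \text{ and }\ \nu_0=\nu_d=0.$$
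Encode the inner gaps of such a vertex by a word of length $d-1$, writing $*$ for a bad gap and the number $\nu_j$ for a good one. The marked gaps are those with $*$ or an odd letter. Thus the word, together with $\nu_0$ and $\nu_d$, determines $\nu$ and determines $\e$ up to an overall sign. The letters $0$ cut the word into \emph{blocks}, which may be empty. A block is \emph{simple} if it has no letters other than $1$ and $*$.

A move between two good gaps raises $c$ by two, and a move from an outer gap to a good gap raises it by one. Neither is possible at a vertex which is not loose. The edges at such a vertex are therefore the following.
\begin{enumerate}[label=(M\arabic*)]
\item A token passes from a letter $m\ge1$ to an adjacent $*$. For $m=1$ the two letters are interchanged. For $m\ge2$ the result is loose.
\item $c=k-1$, and a token passes from the first or last letter $m\ge1$ to the adjacent outer gap. For $m=1$ the letter becomes $*$. For $m\ge2$ the result is loose.
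\item $c=k$, and a token passes from an outer gap to an adjacent $*$, which becomes $1$. The result has $c=k-1$, and it is loose unless both outer gaps are now empty.
\end{enumerate}

Let $X$ be a component without loose vertices. By (M1), a letter $*$ can be carried past any string of $1$'s. Hence at each vertex of $X$,
\begin{equation}\label{eq.simple}
\text{every block containing $*$ is simple.}
\end{equation}
There are two cases.

\smallskip

\emph{Type 1: $c=k$ at all vertices of $X$.} Then (M3) never applies in $X$. In view of (M1), an outer gap next to a block containing $*$ must be empty. Conversely, take a vertex with $k$ letters $*$ which has this property and satisfies \eqref{eq.simple}. The only possible moves are interchanges of $1$ and $*$, and they preserve both properties. So its component consists of the rearrangements of its simple blocks, and has no loose vertex.

\smallskip

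\emph{Type 2: some vertex of $X$ has $c=k-1$.} At this vertex the outer gaps are empty. The first and last blocks are simple, since otherwise (M2) would give either a loose vertex or a violation of \eqref{eq.simple}. Conversely, take a vertex with $k-1$ letters $*$ which has these properties and satisfies \eqref{eq.simple}. Consider the rearrangements of its simple blocks. Add to them the vertices obtained by changing one letter $1$ of the first block to $*$ and putting its token in gap $0$, or by doing the same with the last block and gap $d$. The resulting set is connected, is closed under (M1)--(M3), and has no loose vertex. So it is the vertex set of a component.

\smallskip

To count these components, give weight $w$ to each letter, $t$ to each token and $v$ to each $*$. Simple blocks up to rearrangement are counted by $A$, and those containing $*$ by $wvA$. Blocks without $*$ are counted by
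$$\Big(1-\frac{wt}{1-t}\Big)^{-1}=\frac{1-t}{1-t-wt}.$$
So $B_0$ counts the blocks allowed by \eqref{eq.simple}, and in Type 1 the series $B_i$ counts a block together with $i$ adjacent outer gaps. We separate words with one block from words with several, and in Type 2 we insert a factor $v$ because there are only $k-1$ letters $*$. The two types contribute
$$B_2+\frac{wB_1^2}{1-wB_0}\qquad\text{and}\qquad v\Big(A+\frac{wA^2}{1-wB_0}\Big).$$
Each word belongs to two sign patterns, which proves (III).

\smallskip

It remains to show that $X$ is contractible. By the description above, its vertices are the integer points $0\le u_1\le\ldots\le u_d\le l$ which satisfy these conditions:
\begin{itemize}
\item at each letter $0$, the coordinates $u_j=u_{j+1}$ have a prescribed value;
\item $\nu_j\le1$ in the simple blocks, and $\nu_j$ is prescribed in the other blocks;
\item $\nu_0$ and $\nu_d$ are prescribed (Type 1), or $\nu_0+\nu_d=l+u_1-u_d\le1$ (Type 2).
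\end{itemize}
Each condition bounds a coordinate or a difference of two coordinates. Hence the vertex set is closed under the coordinatewise minimum $\wedge$, and it has a least element $u^0$.

For a vertex $u\ne u^0$, let $D(u)$ be the set of those $i$ for which lowering $u_i$ by one gives a vertex of $X$. Take an edge path from $u$ to $u^0$, and replace each of its vertices $u'$ by $u'\wedge u$. We get a path, possibly with repetitions, which stays below $u$. So $D(u)\ne\emptyset$. By closure under $\wedge$, the whole cube with top vertex $u$ and directions $D(u)$ lies in $X$.

Now delete the vertices of $X$, together with the cubes containing them, in order of decreasing coordinate sum. When $u\neq u^0$ is reached, the remaining cubes containing $u$ are faces of the cube just described, which has positive dimension. So the deletion is a collapse. Thus $X$ collapses to $u^0$, and (II) follows from Theorem \ref{thm.model}.
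\end{proof}

\begin{corollary}\label{cor.euler}
For $2l-1\le p\le d+l-2$, the alternating sum of the Betti numbers of $\Sigma_{d,l,p}$ is
$$\chi=\sum_{j=0}^{\min(k,l)}(-1)^j\,2^{j+1}\binom dj\binom{d+l-j}{d}\sum_{i=0}^{k-j}\binom{d-j-1}{i}.$$
The homology vanishes in degrees above $\min(k,l)$.
\end{corollary}

\begin{proof}
A cube of dimension $j$ in $\{0\le u_1\le\ldots\le u_d\le l\}$ is given by its $j$ directions and a distribution of $l-j$ tokens among $d+1$ gaps. It lies in $K^\e$ if and only if the signs $(-1)^{u_i}\e_i$ in the other $d-j$ coordinates change at least $q$ times, that is, repeat at most $k-j$ times. This holds for $2^{j+1}\sum_{i\le k-j}\binom{d-j-1}i$ patterns $\e$. Now apply Theorem \ref{thm.model}.
\end{proof}

\noindent{\bf Remark 2.} For $l=1$ the complex $K^\e$ is a subgraph of a path, so all its components are contractible. In particular, the set $\Sigma_{d,1,2}$ studied in \cite{GY} consists of $2^d+2d(d-3)$ contractible components. For the largest possible order $p=d+l-2$ we have $k=0$, and there are $2\binom{d+l}{l}$ components, all contractible.

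\medskip

\noindent{\bf Remark 3.} Principal components need not be contractible. For $l=2$ the set $W^\circ(x)$ is open in the plane. So $\Sigma_{d,2,p}$ is homotopy equivalent to a graph, and its Betti numbers follow from Theorem \ref{thm.components} and Corollary \ref{cor.euler}. For example, $\Sigma_{5,2,3}$ has $22$ principal and $44$ other components, while $\chi=62$, so its first Betti number is $4$. For $l\ge3$ the higher Betti numbers can be computed from $K^\e$, but we give no closed formula for them. For $\max(l,2l-s)\le p\le 2l-2$ we do not determine the homotopy type beyond connectedness.

\section{Lower bounds}\label{sec.lower}

The threshold
$$n=\min(2l+s,\ d+l-1)\le 2d-2$$
of Theorem \ref{thm.signs} also governs approximate fitting. As in \cite{GY}, put $\bar m(F)=(m_0(F),\ldots,m_{2d-2}(F))$. Let
$$\rho_l(F)=\inf\|\bar m(F)-\bar m(\tilde F)\|,$$
where the norm is Euclidean and $\tilde F$ runs over all signals with at most $l$ nodes. We call $F\in\cP_d$ \emph{$(\eta,\gamma)$-regular} if its nodes lie in $[-1,1]$, neighboring nodes are at least $\eta$ apart, and all $|a_i|\ge\gamma$. The upper bound on the amplitudes assumed in \cite{GY} is not needed.

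\begin{theorem}\label{thm.lower}
Let $F$ be $(\eta,\gamma)$-regular, with $s$ sign changes, and let $\tilde F$ have at most $l<d$ nodes. Put $D_N=\max_{0\le j\le N}|m_j(F)-m_j(\tilde F)|$. Then
$$D_{2l+s}\ge(l!)^2s!\,\gamma\Big(\frac\eta4\Big)^{2l+s},\qquad D_{d+l-1}\ge l!\,(d-1)!\,\gamma\Big(\frac\eta4\Big)^{d+l-1}.$$
In particular $\rho_l(F)\ge\gamma(\eta/4)^n$.
\end{theorem}

The test polynomial for the second inequality is the one behind the identity of Liu and Ammari \cite{LA}. The first inequality adapts the squared node polynomial of Gauss quadrature.

\begin{proof}
Let $y_1,\ldots,y_l$ include the nodes of $\tilde F$, and put
$$Q=\prod_{j=1}^l\frac{z-y_j}{1+|y_j|}.$$
Let $y_j'$ be the point of $[-1,1]$ nearest to $y_j$, and put $Q_0=\prod(z-y_j')$. On $[-1,1]$ we have $|z-y_j|/(1+|y_j|)\ge|z-y_j'|/2$, and so $|Q|\ge2^{-l}|Q_0|$. The divided difference of $Q_0$ at $x_1,\ldots,x_{l+1}$ equals $1$. Hence
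$$1\le\max_i|Q_0(x_i)|\sum_{j=0}^{l}\frac1{j!\,(l-j)!\,\eta^l}=\max_i|Q_0(x_i)|\,\frac{2^l}{l!\,\eta^l}.$$
We can therefore fix $i$ with $|Q(x_i)|\ge l!(\eta/4)^l$.

For a set $J$ of indices other than $i$, put $T_J=\prod_{j\in J}\frac{z-x_j}{2}$. If $J$ has $b$ elements below $i$ and $b'$ above it, then
$$|T_J(x_i)|\ge b!\,b'!\,(\eta/2)^{|J|}\ge|J|!\,(\eta/4)^{|J|}.$$
Let $P$ be $QT_J$ or $Q^2T_J$. The absolute values of its coefficients sum to at most $1$, and $\ip{\tilde F}P=0$. So $D_{\deg P}\ge|\ip FP|$.

For the second inequality take $P=QT_J$, with $J$ consisting of all indices other than $i$. For the first, form $J$ by taking, in each gap where $\e$ changes sign, the endpoint farther from $x_i$. These are $s$ distinct nodes, none of them equal to $x_i$. The polynomial $T_J$ is a limit of polynomials with one root inside each of these gaps. So the numbers $a_jT_J(x_j)$ are either all nonnegative or all nonpositive. Therefore
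$$|\ip F{Q^2T_J}|\ge|a_i|\,Q(x_i)^2\,|T_J(x_i)|,$$
which gives the first inequality.
\end{proof}

We turn to clusters. For $G=(a,x)$ write $G_h=(a,hx)$, so that $m_j(G_h)=h^jm_j(G)$. On the top stratum the error has the following exact asymptotics.

\begin{theorem}\label{thm.cluster}
Let $p\ge2l-1$, and let $G\in\cP_d$ be fitted to order $p$ by a signal $\tilde G$ with exactly $l<d$ nodes. Put $\kappa=|m_{p+1}(G)-m_{p+1}(\tilde G)|$. Then
$$\rho_l(G_h)=(\kappa+o(1))\,h^{p+1}\qquad(h\to0^+).$$
\end{theorem}

\begin{proof}
By Theorem \ref{thm.signs}, $p+1\le2d-2$. The signal $\tilde G_h$ gives the upper bound. For the lower bound, choose for each $h$ a signal with at most $l$ nodes whose error is at most $\rho_l(G_h)+h^{p+2}$. Let $F^h$ be this signal with its nodes divided by $h$. Then
$$|m_j(F^h)-m_j(\tilde G)|=O(h^{p+1-j})\to0,\qquad 0\le j\le2l-1.$$
Since $\det H_l(\tilde G)\ne0$, for small $h$ the signal $F^h$ has exactly $l$ nodes. They are the roots of its polynomial $P_l$, which depends continuously on $m_0,\ldots,m_{2l-1}$. So the nodes of $F^h$, and then its amplitudes, tend to those of $\tilde G$. Hence $|m_{p+1}(F^h)-m_{p+1}(G)|\to\kappa$, and this coordinate alone gives the lower bound.
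\end{proof}

\begin{corollary}\label{cor.sharp}
Every $(\eta,\gamma)$-regular signal $G$ with $s$ sign changes satisfies
$$\rho_l(G_h)\ge\gamma(\eta h/4)^n,\qquad 0<h\le1.$$
For every sign pattern and every node vector there are amplitudes with that pattern such that $\rho_l(G_h)\sim\kappa h^n$ with $\kappa>0$. Hence the exponent $n$ cannot be lowered, here or in the bound on $\rho_l$ in Theorem \ref{thm.lower}.
\end{corollary}

\begin{proof}
The signal $G_h$ is $(\eta h,\gamma)$-regular, so the inequality follows from Theorem \ref{thm.lower}. Take $p=n-1\ge2l-1$. By Theorems \ref{thm.signs}(I) and \ref{thm.strata}(II), there is a signal $G\in\Sigma^{(l)}$ with the given pattern and nodes. Since $\Sigma^\e_{d,l,n}$ is empty, the constant $\kappa$ of Theorem \ref{thm.cluster} is positive.
\end{proof}

\noindent{\bf Remark 4.} The cluster bound of \cite[Corollary 3.2]{GY} has order $h^{2d-2}$ for all $l$, and Remark 4 of that paper points to the possibility of a better order. Corollary \ref{cor.sharp} settles this. The exponent $2d-2$ is sharp exactly when $l=d-1$. It drops to $2l$ for positive signals and to $d+l-1$ for alternating ones.

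\begin{thebibliography}{99}

\bibitem{BY} D.~Batenkov and Y.~Yomdin, \emph{Geometry and singularities of the Prony mapping}, J. Singul. \textbf{10} (2014), 1--25.

\bibitem{Bj} A.~Bj\"orner, \emph{Topological methods}, in: Handbook of Combinatorics, Elsevier, 1995, 1819--1872.

\bibitem{Br} M.~Brown, \emph{Locally flat imbeddings of topological manifolds}, Ann. of Math. \textbf{75} (1962), 331--341.

\bibitem{GSY} G.~Goldman, Y.~Salman and Y.~Yomdin, \emph{Geometry and singularities of Prony varieties}, arXiv:1806.02204.

\bibitem{GY} G.~Goldman and Y.~Yomdin, \emph{On algebraic properties of low rank approximations of Prony systems}, arXiv:1803.09243.

\bibitem{Hav} W.~E.~Haver, \emph{Mappings between ANRs that are fine homotopy equivalences}, Pacific J. Math. \textbf{58} (1975), 457--461.

\bibitem{LA} P.~Liu and H.~Ammari, \emph{A mathematical theory of super-resolution and two-point resolution}, arXiv:2211.15208.

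\bibitem{LZ} P.~Liu and H.~Zhang, \emph{A mathematical theory of computational resolution limit in one dimension}, arXiv:1912.05430.

\bibitem{Mac} J.~Machacek, \emph{Boundary measurement and sign variation in real projective space}, arXiv:1909.04640.

\bibitem{MHH} W.~Manthey, U.~Helmke and D.~Hinrichsen, \emph{Topological aspects of the partial realization problem}, Math. Control Signals Systems \textbf{5} (1992), 117--149.

\bibitem{Rez} B.~Reznick, \emph{On the length of binary forms}, in: Quadratic and Higher Degree Forms, Dev. Math. 31, Springer, 2013, 207--232.

\end{thebibliography}

\end{document}
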